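\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist{nolistsep}
\usepackage{hyperref}

\newcommand{\N}{\mathcal{N}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\A}{{\bar A}}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A quantile coupling proof of the Wasserstein bound\\
for diffusion models with Gaussian tail targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

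\begin{abstract}
We give a short, elementary proof of the theorem of Wang and Wang on the
Wasserstein-2 error of a score-based sampler whose target has a Gaussian tail.
The theorem is obtained under its original assumptions, for a general noise
covariance, with a smaller constant and a weaker restriction on the step size.

The proof uses no stochastic calculus, no partial differential equation and no
Lipschitz estimate for the true score. We observe the forward process only on
the time grid and produce the noise of the sampler from its increments by
matching conditional quantiles. Two integrations by parts and the inequality
$J+1/J\ge2$ then bound the initialization and discretization errors together.
\end{abstract}

\section{Introduction}

A diffusion model \cite{ho,song} adds Gaussian noise to the data until their law
is close to a Gaussian $\N(0,C)$. It generates new samples by undoing the noise
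in finitely many steps, with the help of a learned approximation of the score.
The output differs from the target because the sampler starts from the wrong
law, because the score is inexact, and because the steps have positive length.

Wang and Wang \cite{WW} bounded all three errors for targets with a Gaussian
tail. For time horizon $T$, step size $\tau$ and score error $\epsilon$, their
main theorem states that the target $P_0$ and the output law $Q_T$ satisfy
\begin{equation}\label{eq:WW}
 \W_2^2(P_0,Q_T)\le
 K_1\Big(e^{-2T}\big(M_2+\Tr(C)\big)+\epsilon^2T+\Tr(C)\tau^2\Big).
\end{equation}
Here $M_2$ is the second moment of $P_0$, and $K_1$ is explicit and free of the
dimension. Their proof first bounds the Hessian of the log-density at all times,
by transforming a viscous Hamilton--Jacobi equation into a heat equation. It
then couples the sampler to the backward stochastic differential equation (SDE)
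supplied by the time reversal theorem \cite{HP}. It\^o's formula and the
Fokker--Planck equation express the score along this SDE as a stochastic
integral, which is estimated by It\^o's isometry and the Hessian bound. A
weighted recursion for the squared error concludes the argument.

\textbf{In this work}, we prove \eqref{eq:WW} from one finite-dimensional
computation. After rescaling, the forward process read backwards along the grid
is a Gaussian random walk whose law has been multiplied by a function of the
endpoint. This factor contributes \emph{the same} random vector $V$ to the
logarithmic gradient in every increment. Under the quantile coupling, the
local errors $R_k$ are orthogonal, and integration by parts gives
\[
 \e|R_k|^2\le \eta\,\e\langle R_k,V\rangle,
 \qquad\text{where }\eta\le\max\{e^{-T},\tau\}.
\]
Every partial sum $S$ of the $R_k$ therefore satisfies
$\e|S|^2\le\eta\,\e\langle S,V\rangle$, and so $\e|S|^2\le\eta^2\e|V|^2$. The
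vector $V$ is an explicit function of the data point, so nothing has to be
estimated at positive times. The linear Gr\"onwall inequality finishes the
proof.

\begin{table}[t]
\caption{Ingredients of $\W_2$ bounds that are of first order in the step size.
The last column refers to pointwise bounds on $\nabla^2\log p_t$ for $t>0$.}
\label{tab:compare}
\begin{center}
\scriptsize
\begin{tabular}{@{}p{2.7cm}p{5.2cm}p{4.9cm}p{1.8cm}@{}}
\toprule
Result & Setting & Continuous-time tools & Hessian bound\\
\midrule
Wang--Wang \cite{WW} & Gaussian tail, general $C$ &
 backward SDE, It\^o calculus, PDE & proved\\
Beyler--Bach \cite{BB} & bounded support, isotropic, early stopping &
 backward SDE, It\^o calculus & proved\\
Koike \cite[Thm.~3.1]{K2} & isotropic, score error along the sampler &
 F\"ollmer SDE, martingale drift & assumed\\
Koike \cite[Thm.~3.3]{K2} & isotropic, early stopping &
 F\"ollmer SDE, martingale drift & not needed\\
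Hiro \cite{Hiro} & bounded support, isotropic, early stopping &
 backward SDE, It\^o isometry, I--MMSE & not needed\\
This work: Thm.~\ref{thm:main} & Gaussian tail, general $C$ & none & not needed\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\paragraph{Related work} ~~

\underline{First-order Wasserstein bounds}
Bounds of order $\sqrt d\,\tau$ for isotropic noise, under various hypotheses
and sometimes with logarithmic factors, were proved by Arsenyan, Vardanyan and
Dalalyan \cite{AVD}, by Beyler and Bach \cite{BB} and by Koike \cite{K2}. Hiro
\cite{Hiro} replaces $d$ by an intrinsic dimension in the discretization term.
All these proofs compare the sampler with the solution of an SDE; see
Table~\ref{tab:compare}. The orthogonality of the local errors, on which we also
rely, is used in \cite{BB,WW,K2,Hiro}.

\underline{The F\"ollmer process}
Koike's papers \cite{K1,K2} are the closest to ours. He shows that the sampler
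is an Euler scheme for the F\"ollmer process \cite{Fol}, and shortens the error
analysis by using the martingale property of its drift. The rescaling in
Section~\ref{sec:walk} is the one he uses, and our random walk is that process
observed on a grid. His Theorem~3.3 in \cite{K2} already needs no regularity of
the target, at the price of an early stopping time $\delta$ and a factor
$\sqrt{\log(1/\delta)}$. We use neither the SDE of the F\"ollmer process nor the
martingale property of its drift. For the Kullback--Leibler divergence,
Conforti, Durmus and Gentiloni Silveri \cite{CDG} showed that the relative
Fisher information, of which $\e|V|^2$ is a weighted form, can take the place of
Lipschitz bounds, and Reeves and Pfister \cite{RP} gave an analysis in discrete
time.

\underline{Transport inequalities}
The quantile map is due to Rosenblatt \cite{Ros} and Knothe \cite{Kno}.
Coupling one coordinate at a time is also how Talagrand \cite{Tal} proved his
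Gaussian transport inequality. Lemma~\ref{lem:quantile} is a coordinatewise form
of the resulting comparison between $\W_2$ and Fisher information \cite{OV}. Its
proof is the triangular version of a known computation with the Brenier map,
which appears in Bolley, Gentil and Guillin \cite{BGG}. To our knowledge, the
new step is to apply this computation to the whole trajectory of a diffusion
model.

\medskip
\textbf{This paper contributes the following.}
\begin{itemize}
\item A coupling in discrete time (Proposition~\ref{prop:coupling}) that
 replaces the Hessian estimate, the time reversal theorem, the It\^o computation
 and the separate estimate of the initialization error in \cite{WW}.
\item A self-contained proof of \eqref{eq:WW} with the original constant $K_1$
 (Theorem~\ref{thm:main}). It covers every $\tau\le1$ and shows that the term
 $M_2$ can be dropped.
\end{itemize}

\section{Preliminaries}

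\subsection{Background and Setting}

The setting and the numbering of the assumptions are those of \cite{WW}. Let $C$
be a symmetric positive-definite $d\times d$ matrix. The forward process is the
Ornstein--Uhlenbeck process $dX_t=-\frac12X_t\,dt+\sqrt C\,dB_t$ with
$X_0\sim P_0$. We only use that it is the Markov process with transitions
\begin{equation}\label{eq:forward}
 \mathrm{Law}(X_{t+r}\mid X_t=x)=\N\big(e^{-r/2}x,\,(1-e^{-r})C\big).
\end{equation}
Let $p_t$ be the density of $X_t$. The score is $s(t,x)=C\nabla\log p_t(x)$, and
$s_\theta$ denotes its learned approximation.

\paragraph{Time discretization}
Fix $0=t_0<t_1<\dots<t_N=T$, and put $\alpha_k=e^{t_k-t_{k+1}}$ and
$\tau=\max_k(t_{k+1}-t_k)$. The sampler is
\begin{equation}\label{eq:scheme}
 Y_{k+1}=\frac{Y_k+(1-\alpha_k)s_\theta(T-t_k,Y_k)}{\sqrt{\alpha_k}}
 +\sqrt{1-\alpha_k}\,\bar z_k,\qquad 0\le k<N,
\end{equation}
where $Y_0,\bar z_0,\dots,\bar z_{N-1}$ are independent with law $\N(0,C)$. We
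write $Q_T$ for the law of $Y_N$. A step of length zero does nothing, so taking
the grid strictly increasing loses no generality.

\paragraph{General notation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm,
and a subscript $\infty$ denotes the supremum over $x$. For a random vector $U$
we set $\|U\|_2=(\e|U|^2)^{1/2}$. The density of $\N(0,\Sigma)$ is
$\gamma_\Sigma$, and $x_{<i}$ stands for $(x_1,\dots,x_{i-1})$.

\begin{assumption}\label{ass:moment}
The quantities $M_2:=\e|X_0|^2$ and $\Tr(C)$ are finite.
\end{assumption}

\subsection{Foundational Ideas based on a Tilted Random Walk}\label{sec:walk}

Let $p_0$ be positive and $C^1$. For $0\le k\le N$ define
\[
 u_k=e^{t_k-T},\qquad Z_k=\sqrt{u_k}\,X_{T-t_k},\qquad \hat Z_k=\sqrt{u_k}\,Y_k,
\]
and let all three vanish at $k=-1$. Thus $Z_N=X_0$ and $\hat Z_N=Y_N$. For
$0\le k\le N$ put
\[
 \Delta_k=u_k-u_{k-1},\qquad \zeta_k=Z_k-Z_{k-1},\qquad
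 \F_k=\sigma(\zeta_0,\dots,\zeta_k).
\]
The $\Delta_k$ sum to $1$. Since $\Delta_0=e^{-T}$ and
$\Delta_{k+1}=u_{k+1}(1-\alpha_k)\le\tau$,
\begin{equation}\label{eq:eta}
 \eta:=\max_{0\le k\le N}\Delta_k\le\max\{e^{-T},\tau\}.
\end{equation}
Define the rescaled drifts by $b_{-1}=b^\theta_{-1}=0$ and, for $0\le k<N$,
\[
 b_k(\sqrt{u_k}\,x)=\frac{x+s(T-t_k,x)}{\sqrt{u_k}},\qquad
 b^\theta_k(\sqrt{u_k}\,x)=\frac{x+s_\theta(T-t_k,x)}{\sqrt{u_k}}.
\]
We need three identities.

\paragraph{The sampler}
Multiply \eqref{eq:scheme} by $\sqrt{u_{k+1}}$ and use $\alpha_k=u_k/u_{k+1}$.
This gives
\begin{equation}\label{eq:sampler}
 \hat Z_k-\hat Z_{k-1}=\Delta_k\,b^\theta_{k-1}(\hat Z_{k-1})+\xi_k,
 \qquad 0\le k\le N,
\end{equation}
with independent $\xi_k\sim\N(0,\Delta_kC)$. The step $k=0$ is the
initialization.

\paragraph{The conditional means}
By \eqref{eq:forward},
$p_{T-t_k}(x)=\e\,\gamma_{(1-\alpha_k)C}(x-\sqrt{\alpha_k}\,X_{T-t_{k+1}})$.
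Differentiating in $x$ gives Tweedie's formula \cite{Efron},
\[
 \e\big[X_{T-t_{k+1}}\mid X_{T-t_k}=x\big]
 =\frac{x+(1-\alpha_k)s(T-t_k,x)}{\sqrt{\alpha_k}}.
\]
By the Markov property, conditioning also on the values of $X$ after time
$T-t_k$ changes nothing. The same rescaling as above then yields
\begin{equation}\label{eq:mean}
 \e[\zeta_k\mid\F_{k-1}]=\Delta_k\,b_{k-1}(Z_{k-1}),\qquad 1\le k\le N.
\end{equation}

\paragraph{The joint density}
If $X_0$ had law $\N(0,C)$, then $(Z_k)$ would be a centered Gaussian sequence
with covariances $\sqrt{u_ju_k}\,e^{-|t_j-t_k|/2}C=\min\{u_j,u_k\}\,C$. Its
increments would be independent with laws $\N(0,\Delta_kC)$. Changing the density
of $X_0=\zeta_0+\dots+\zeta_N$ from $\gamma_C$ to $p_0$ leaves the conditional
law given $X_0$ unchanged. Hence $\zeta=(\zeta_0,\dots,\zeta_N)$ has density
\begin{equation}\label{eq:density}
 \rho(x_0,\dots,x_N)=\frac{p_0}{\gamma_C}(x_0+\dots+x_N)\,
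 \prod_{k=0}^N\gamma_{\Delta_kC}(x_k).
\end{equation}
In particular, for every $0\le k\le N$,
\begin{equation}\label{eq:gradient}
 \Delta_kC\,\nabla_{x_k}\log\rho(\zeta)=\Delta_kV-\zeta_k,
 \qquad\text{where } V:=X_0+C\nabla\log p_0(X_0).
\end{equation}

\section{Results}

Section~\ref{sec:coupling} couples the increments $\zeta_k$ to Gaussian noise,
and Section~\ref{sec:main} deduces the Wasserstein bound. The proofs are
collected in Appendix~\ref{app:proofs}.

\subsection{Gaussian Coupling of the Increments}\label{sec:coupling}

\begin{assumption}[Gaussian tail]\label{ass:tail}
The target density is $p_0(x)=\exp\big(-\frac12\langle x,A^{-1}x\rangle+h(x)\big)$,
where
\begin{enumerate}[(i)]
\item $A$ is symmetric, positive-definite and simultaneously diagonalizable
 with $C$;
\item $h\in C^2(\R^d)$, and $|\sqrt C\nabla h|_\infty$ and
 $\|C\nabla^2h\|_\infty$ are finite.
\end{enumerate}
\end{assumption}

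We work in an orthonormal basis in which $A$ and $C$ are diagonal. The constants
of \cite{WW} are
\begin{gather*}
 K=\max\{1,\|AC^{-1}\|\},\qquad
 L_0=K^2\big(\|C\nabla^2h\|_\infty+|\sqrt C\nabla h|_\infty^2\big),\\
 L_2=\max\{\|I-CA^{-1}\|,\|AC^{-1}-I\|\},\qquad
 K_1=e^{4+3L}\max\{(e+1)e,\,e^3L^2\},
\end{gather*}
where we abbreviate $L=L_0+L_2$. The coupling comes from the following lemma.

\begin{lemma}[Quantile coupling]\label{lem:quantile}
Let $U$ be a random vector in $\R^n$ whose density $\rho$ is positive, $C^1$ and
bounded by a multiple of a Gaussian density, with $\nabla\log\rho(U)\in L^2$.
Given $\sigma_1,\dots,\sigma_n>0$, there are independent variables
$G_i\sim\N(0,\sigma_i^2)$ such that, for each $i$,
\begin{enumerate}[(a)]
\item $G_i$ is a function of $(U_1,\dots,U_i)$ and is independent of $U_{<i}$;
\item for every $m\in L^2$ that is a function of $U_{<i}$,
\[
 \e\Big[(U_i-m-G_i)\big(G_i+\sigma_i^2\,\partial_i\log\rho(U)\big)\Big]\ge0 .
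\]
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:lemma}. Applied to $U=\zeta$, the lemma shows
that $(Z_k)$ obeys the recursion \eqref{eq:sampler} with the true drift, up to a
small cumulative remainder.

\begin{proposition}\label{prop:coupling}
Under Assumptions~\ref{ass:moment} and~\ref{ass:tail}, there are independent
vectors $\xi_k\sim\N(0,\Delta_kC)$, $0\le k\le N$, which are functions of
$\zeta$, such that for every $0\le n\le N$,
\begin{equation}\label{eq:coupling}
 Z_n=\sum_{k=0}^n\big(\Delta_k\,b_{k-1}(Z_{k-1})+\xi_k\big)+S_n,
 \qquad \|S_n\|_2\le\eta\,\|V\|_2 .
\end{equation}
\end{proposition}
The proof is in Appendix~\ref{app:prop}.

\subsection{Main Convergence Theorem}\label{sec:main}

The two remaining assumptions concern the learned score.

\begin{assumption}\label{ass:error}
The errors $\epsilon_k:=\|(s-s_\theta)(T-t_k,X_{T-t_k})\|_2$ satisfy
$\frac1T\sum_{k=0}^{N-1}(t_{k+1}-t_k)\epsilon_k^2\le\epsilon^2$.
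\end{assumption}

\begin{assumption}\label{ass:lip}
Let $\A_t=Ae^{-t}+C(1-e^{-t})$ and
$\tilde s_\theta(t,x)=s_\theta(t,x)+C\A_t^{-1}x$. For $0\le k<N$,
\[
 \|\nabla\tilde s_\theta(T-t_k,\cdot)\|_\infty\le L_0e^{-T+t_k}.
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:moment}--\ref{ass:lip} hold and let $\tau\le1$. The
output of the scheme \eqref{eq:scheme} satisfies
\begin{equation}\label{eq:main}
 \W_2^2(P_0,Q_T)\le48\,e^{3L}\big(\Tr(C)\,\eta^2+\epsilon^2T\big).
\end{equation}
In particular, the bound \eqref{eq:WW} of Wang and Wang holds with their
constant $K_1$.
\end{theorem}
The proof is in Appendix~\ref{app:thm}. For comparison, the proof in \cite{WW}
takes $\tau\le\min\{1,1/(eL)\}$.

The bound \eqref{eq:main} depends on the mesh through $\eta$ rather than $\tau$.
The grid $t_k=\log(k+1)$ has $\tau=\log2$ and $\eta=1/(N+1)$, which gives the
next statement. Koike \cite{K2} pointed out, for $C=I$, that this grid removes
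the logarithm from the number of steps.

\begin{corollary}
If Assumptions~\ref{ass:moment}--\ref{ass:lip} hold for the grid
$t_k=\log(k+1)$, $0\le k\le N$, then
\[
 \W_2^2(P_0,Q_T)\le48\,e^{3L}\Big(\frac{\Tr(C)}{(N+1)^2}+\epsilon^2\log(N+1)\Big).
\]
For fixed $L$ and a sufficiently accurate score,
$N=\mathcal O(\sqrt{\Tr(C)}/\epsilon_0)$ steps therefore give accuracy
$\epsilon_0$.
\end{corollary}

\begin{remark}
The proof never differentiates $h$ twice. Theorem~\ref{thm:main} holds for
$h\in C^1$ and any finite number $L_0\ge K^2|\sqrt C\nabla h|_\infty^2$ for which
Assumption~\ref{ass:lip} is satisfied.
\end{remark}

\begin{remark}
The constant in \eqref{eq:coupling} is sharp. For $P_0=\N(\mu,C)$ we have
$V=\mu$ and $b_k\equiv\mu$ for $k\ge0$. Every choice of centered $\xi_k$ then
gives $\e S_n=\Delta_0\mu$, so $\|S_n\|_2\ge\eta\|V\|_2$ whenever
$\eta=\Delta_0$.
\end{remark}

\appendix
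\section*{Appendix}
We prove the lemma, the proposition and the theorem in turn.

\section{Proofs of Theorems}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:quantile} (quantile coupling)}\label{app:lemma}

\begin{proof}
The density of $(U_1,\dots,U_i)$ is positive, and it is continuous by dominated
convergence. Let $F_i(\,\cdot\mid x_{<i})$ be the conditional distribution
function of $U_i$ given $U_{<i}=x_{<i}$, and let $\Phi$ be the standard normal
distribution function. Set
\[
 \Psi_i(x)=\sigma_i\,\Phi^{-1}\big(F_i(x_i\mid x_{<i})\big),\qquad G_i=\Psi_i(U).
\]
Given $U_{<i}$, the variable $G_i$ has law $\N(0,\sigma_i^2)$. This proves (a).
Since $G_{<i}$ is a function of $U_{<i}$, the $G_i$ are independent.

For fixed $x_{<i}$, the map $x_i\mapsto\Psi_i(x)$ is a $C^1$ bijection of $\R$
with positive derivative. Hence $(U_1,\dots,U_i)$ and $(G_1,\dots,G_i)$
determine each other for every $i$. Put $J=\partial_i\Psi_i(U)>0$ and
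$r=U_i-m-G_i$. As a function of $U$, the variable $r$ has $i$th partial
derivative $1-J$. As a function of $G$, it has $i$th partial derivative $1/J-1$,
because fixing $G_{<i}$ fixes $U_{<i}$ and $m$. Integrating by parts against the
density of $U$, and then against the density of $G$, gives
\begin{equation}\label{eq:parts}
 \e\big[r\,\partial_i\log\rho(U)\big]=\e[J-1],\qquad
 \e[r\,G_i]=\sigma_i^2\,\e[1/J-1].
\end{equation}
The expectation in (b) is therefore $\sigma_i^2\,\e[J+1/J-2]\ge0$.

To justify \eqref{eq:parts}, let $\pi$ be either of the two densities. The
functions $\pi$, $r\pi$ and $r\,\partial_i\pi$ are integrable by Cauchy--Schwarz,
hence integrable on almost every line parallel to the $i$th axis. On such a line
the boundary term $r\pi$ tends to $0$ along some sequences going to $\pm\infty$.
Since $\partial_ir$ is bounded on one side, monotone convergence gives
$\int\pi\,\partial_ir=-\int r\,\partial_i\pi$ on the line, and the
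Fubini--Tonelli theorem gives the same identity on $\R^n$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:coupling}}\label{app:prop}

\begin{proof}
The density $\rho$ in \eqref{eq:density} is positive and $C^1$. Up to a constant,
it is the Gaussian density that corresponds to the target $\N(0,A)$, multiplied
by $e^{h(x_0+\dots+x_N)}$. Since $\nabla h$ is bounded, $\rho$ is bounded by a
multiple of a Gaussian density and $\nabla\log\rho$ grows at most linearly. So
Lemma~\ref{lem:quantile} applies to $U=\zeta\in\R^{d(N+1)}$. List the
coordinates of $\zeta_0$ first, then those of $\zeta_1$, and so on, and in block
$k$ take the diagonal entries of $\Delta_kC$ as the variances $\sigma_i^2$. The
$G_i$ then form independent blocks $\xi_k\sim\N(0,\Delta_kC)$.

Put
\[
 m_k=\Delta_k\,b_{k-1}(Z_{k-1}),\qquad R_k=\zeta_k-m_k-\xi_k,
\]
so that $S_n=R_0+\dots+R_n$. We have $m_0=0$, and $m_k\in L^2$ by
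\eqref{eq:mean}. By part (a) of the lemma and \eqref{eq:mean}, each $R_k$ is
$\F_k$-measurable, and $\e[R_k\mid\F_{k-1}]=0$ for $k\ge1$. Hence the $R_k$ are
pairwise orthogonal, and $\e\langle R_k,m_k\rangle=0$ for all $k\ge0$.

Sum part (b) over the coordinates of block $k$, taking for $m$ the corresponding
coordinate of $m_k$. By \eqref{eq:gradient},
\[
 0\le\e\langle R_k,\;\xi_k+\Delta_kV-\zeta_k\rangle
 =\e\langle R_k,\;\Delta_kV-R_k-m_k\rangle
 =\Delta_k\,\e\langle R_k,V\rangle-\|R_k\|_2^2 .
\]
In particular $\e\langle R_k,V\rangle\ge0$, so we may replace $\Delta_k$ by
$\eta$. Summing over $k\le n$,
\[
 \|S_n\|_2^2=\sum_{k=0}^n\|R_k\|_2^2\le\eta\,\e\langle S_n,V\rangle
 \le\eta\,\|S_n\|_2\,\|V\|_2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\begin{proof}
\emph{Step 1: the drifts $b^\theta_k$ are $L$-Lipschitz.}
We have
\[
 x+s_\theta(t,x)=\tilde s_\theta(t,x)+e^{-t}(A-C)\A_t^{-1}x .
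\]
Each diagonal entry of $\A_t$ lies between those of $A$ and $C$, so
$\|(A-C)\A_t^{-1}\|\le L_2$. By Assumption~\ref{ass:lip}, the map
$x\mapsto x+s_\theta(T-t_k,x)$ is $Lu_k$-Lipschitz. Thus $b_k^\theta$ is
$L$-Lipschitz.

\medskip
\emph{Step 2: propagation of the error.}
Run \eqref{eq:sampler} with the $\xi_k$ of Proposition~\ref{prop:coupling}. Then
$(Z_N,\hat Z_N)$ is a coupling of $P_0$ and $Q_T$, and
\[
 Z_n-\hat Z_n=S_n+\sum_{k=0}^{n-1}\Delta_{k+1}(b_k-b_k^\theta)(Z_k)
 +\sum_{k=0}^{n-1}\Delta_{k+1}\big(b_k^\theta(Z_k)-b_k^\theta(\hat Z_k)\big).
\]
As $\tau\le1$, we have $\Delta_{k+1}/u_k=e^{t_{k+1}-t_k}-1\le2(t_{k+1}-t_k)$. By
Cauchy--Schwarz, $\sum_k\Delta_k=1$ and Assumption~\ref{ass:error}, the $L^2$
norm of the first sum is at most
\[
 \sum_{k=0}^{N-1}\Delta_{k+1}\frac{\epsilon_k}{\sqrt{u_k}}
 \le\Big(\sum_{k=0}^{N-1}\frac{\Delta_{k+1}}{u_k}\,\epsilon_k^2\Big)^{1/2}
 \le\epsilon\sqrt{2T}.
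\]
With $a=\eta\|V\|_2+\epsilon\sqrt{2T}$, Proposition~\ref{prop:coupling} and
Step~1 give
\[
 \|Z_n-\hat Z_n\|_2\le a+L\sum_{k=0}^{n-1}\Delta_{k+1}\|Z_k-\hat Z_k\|_2 .
\]
By induction, $\|Z_n-\hat Z_n\|_2\le a\prod_{k=1}^{n}(1+L\Delta_k)\le ae^L$.
Hence
\begin{equation}\label{eq:fisher}
 \W_2(P_0,Q_T)\le e^L\big(\eta\|V\|_2+\epsilon\sqrt{2T}\big).
\end{equation}

\emph{Step 3: the constants.}
Both $|C\nabla h|^2$ and $|A\nabla h|^2$ are at most
$K^2\|C\|\,|\sqrt C\nabla h|_\infty^2\le L_0\Tr(C)$. Since $p_0$ has Gaussian
decay, integration by parts gives
$\e\langle X_0,A\nabla\log p_0(X_0)\rangle=-\Tr(A)$. Therefore
\[
 M_2=\Tr(A)+\e\langle X_0,A\nabla h(X_0)\rangle
 \le(1+L_2)\Tr(C)+\tfrac12M_2+\tfrac12L_0\Tr(C),
\]
and so $M_2\le2(1+L)\Tr(C)$. As $V=(I-CA^{-1})X_0+C\nabla h(X_0)$,
\[
 \|V\|_2^2\le2L^2M_2+2L\,\Tr(C)\le(4L^3+4L^2+2L)\Tr(C)\le24\,e^L\,\Tr(C).
\]
Squaring \eqref{eq:fisher} now gives
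\[
 \W_2^2(P_0,Q_T)\le2e^{2L}\big(\eta^2\|V\|_2^2+2\epsilon^2T\big)
 \le48\,e^{3L}\big(\Tr(C)\,\eta^2+\epsilon^2T\big),
\]
which is \eqref{eq:main}. Finally, $\eta^2\le e^{-2T}+\tau^2$ by \eqref{eq:eta},
and $48\,e^{3L}\le e^{4+3L}\le K_1$. This proves \eqref{eq:WW}.
\end{proof}

\end{document}
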